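\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}

\numberwithin{equation}{section}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}

\theoremstyle{definition}
\newtheorem{Example}[Th]{Example}
\newtheorem{df}[Th]{Definition}

\theoremstyle{remark}
\newtheorem{Remark}[Th]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\up}[1]{\lceil #1\rceil}
\newcommand{\dn}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{THE WEIERSTRASS CONDITION FOR MULTIPLE INTEGRALS ON TIME SCALES:\\
POROSITY AND RESONANCE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study strong local minimizers of multiple delta integrals on a product of $d$ arbitrary time scales. The unknown is a scalar Lipschitz function prescribed on the boundary of a box. The Lagrangian is continuously differentiable in the state and the gradient, and need not be convex. For each point away from the upper boundary and each increment of the gradient, we determine whether the Weierstrass inequality must hold for all minimizers whose gradient has a right-hand limit there. For $d\geq2$, it must hold for all increments if and only if the product is nonporous to the right of the point. At the right-dense points of the square of the Cantor set, it is necessary exactly for the increments that are parallel to an axis or whose slope is an integer power of $3$.
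\end{abstract}


\section{Introduction}

A time scale is a nonempty closed set of real numbers. The calculus built on such sets treats derivatives and difference quotients as instances of a single operation \cite{BP}.

Variational problems in this setting go back to Bohner \cite{B} and to Hilscher and Zeidan \cite{HZ}, who dealt with weak extrema. Strong minimizers were defined by Malinowska and Torres. Their main result \cite[Theorem~3.3]{MT} is a Weierstrass condition for single delta integrals, under the hypothesis that the Lagrangian is convex in the velocity at every right-scattered point. Bourdin and Tr\'elat \cite{BT} later proved a maximum principle without convexity on an arbitrary time scale, in which the Hamiltonian is maximized at almost every right-dense point; see also \cite{BKLS,BST}. All these results involve one independent variable. Double delta integrals were studied by Bohner and Guseinov \cite{BG}, who obtained an Euler--Lagrange equation. For ordinary multiple integrals the Weierstrass condition is classical \cite{Graves}: when the unknown is scalar, the excess function is nonnegative for every increment of the gradient. We know of no counterpart for multiple delta integrals.

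Here we extend the theorem of Malinowska and Torres to any number $d$ of independent variables, with no convexity hypothesis. We consider scalar Lipschitz minimizers on boxes, at points where their gradient has a right-hand limit. The results above suggest that the Weierstrass inequality should hold at every right-dense point. For $d\geq2$ this is false, and our main result (Theorem~\ref{main}) identifies exactly the increments for which it does hold. At a right-dense point, increments along an axis are always allowed. Any other increment is allowed if and only if the time scales that it involves are jointly nonporous, or are in resonance with it in an explicit sense. In each remaining case the inequality fails, on a suitable box, at the unique global minimizer of a quartic Lagrangian.

The positive part of the theorem uses needle variations. Those in the nonporous case are of the classical kind \cite{Graves}, and those in the resonant case resemble nucleation at a corner of an elastic body \cite{BK}. For the negative part we borrow from Ball and James \cite{BJ} the idea of proving minimality by a transition layer estimate. Their wells are incompatible as sets of matrices. Ours are compatible in the continuum, and the obstruction comes from the gaps of the time scales. We also adapt the Lipschitz truncation method \cite{AF} and the description of maps with two gradients in \cite{BJ87}. Section~\ref{sec:calc} fixes the notation, and Section~\ref{sec:main} contains the theorem and its proof. Section~\ref{sec:ex} applies it to the harmonic, quantum, factorial and Cantor time scales.


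\section{Calculus on Products of Time Scales}
\label{sec:calc}

We use the terminology of \cite{BP}. Thus $\sigma$ is the forward jump operator and $\mu(t)=\sigma(t)-t$. A point $t$ is \emph{right-scattered} if $\mu(t)>0$, and \emph{right-dense} if it is a limit of larger points of the time scale. A \emph{gap} is an interval $(t,\sigma(t))$ with $\mu(t)>0$. For real $s$, we denote by $\dn{s}$ the largest point of the time scale that is $\leq s$, and by $\up{s}$ the smallest one that is $\geq s$, when these exist.

On a product $\T=\T_1\times\dots\times\T_d$, these operations and all inequalities are understood coordinatewise. We write $x=(x_i,x')$ to single out a coordinate, and $x_J$, $\T_J$ for the projections on the coordinates in $J\subset\{1,\dots,d\}$. Further, $e_i$ is the $i$th unit vector, $s_+=\max\{s,0\}$, and $|A|$ and $\one_A$ are the Lebesgue measure and the indicator of a set $A$.

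The \emph{interpolant} of a function on $\T_i$ is its extension to the convex hull $\conv\T_i$ that is affine on the closure of each gap. For a Lipschitz function $u:\T\to\R$ and $x\in\conv\T$, put $u^\sigma(x)=u(\up{x})$. Let $D_iu(x)$ be the derivative at $x_i$ of the interpolant of $u(\cdot,\up{x'})$, or $0$ if this derivative does not exist, and let $Du=(D_1u,\dots,D_du)$. For almost every $x$, with $t=\dn{x}$, we have $u^\sigma(x)=u(\sigma(t))$ and
\[
D_iu(x)=u^{\Delta_i}\bigl(\sigma_1(t_1),\dots,\sigma_{i-1}(t_{i-1}),t_i,
\sigma_{i+1}(t_{i+1}),\dots,\sigma_d(t_d)\bigr).
\]
These are the shifted arguments used in \cite{MT} for $d=1$ and in \cite{BG} for $d=2$.

The \emph{box} with corners $a<b$ in $\T$ is $R=\T\cap\prod[a_i,b_i]$. We put $\Omega=\prod(a_i,b_i)$ and $\partial R=R\setminus\Omega$. The multiple delta integral is
\[
\int_R F(t)\,\Delta t=\int_\Omega F(\dn{x})\,dx ,
\]
which is the iterated Lebesgue delta integral (see \cite{CV}).

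\begin{Example}
For $\T=\R^d$, $Du$ is the gradient and the integral is the usual one. For $\T=\Z^d$, we have $D_iu(x)=u(\up{x})-u(\up{x}-e_i)$ almost everywhere, and the integral is the sum over $a\leq t<b$.
\end{Example}

The following elementary facts will be used throughout.
\begin{itemize}
\item[(i)] The function $Du$ is constant in $x_j$ on each gap of $\T_j$, and
\begin{equation}\label{ftc}
u(s',\up{x'})-u(s,\up{x'})=\int_s^{s'}D_iu(\tau,x')\,d\tau ,\qquad s,s'\in\T_i .
\end{equation}
\item[(ii)] If $X$ has full measure in $\prod(-\infty,\sup\T_i)$, then $\up{X}$ is dense in $\T$. Indeed, $\up{x}\to t$ when $x\to t\in\T$ with $x<t$.
\item[(iii)] Every sequence of closed subsets of $\R$ has a subsequence that converges in the sense of Kuratowski to a closed, possibly empty, set $K$. Along it, $\up{s}$ converges to the corresponding value for $K$ whenever $s<\sup K$ is not a right-scattered point of $K$. There are only countably many exceptions. The symmetric statement holds for $\dn{s}$.
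\end{itemize}


\section{The Weierstrass Necessary Condition}
\label{sec:main}

Let $R$ be a box in $\T$. We consider the problem
\begin{equation}\label{vp}
\text{minimize}\quad
\mathcal{L}[u]=\int_R f(t,u^\sigma,Du)\,\Delta t
=\int_\Omega f(\dn{x},u^\sigma(x),Du(x))\,dx
\end{equation}
among the Lipschitz functions $u:R\to\R$ with prescribed values on $\partial R$, which we call admissible. We always assume that $f(t,u,p)$, $f_u$ and $f_p$ are continuous on $R\times\R\times\R^d$. Put $\|u\|_0=\max_R|u|$.

\begin{df}
An admissible $\bar u$ is a \emph{strong local minimizer} of \eqref{vp} if, for some $\delta>0$, no admissible $u$ with $\|u-\bar u\|_0<\delta$ has $\mathcal{L}[u]<\mathcal{L}[\bar u]$.
\end{df}

The excess function is
\[
E(t,u,p,\tilde p)=f(t,u,\tilde p)-f(t,u,p)-f_p(t,u,p)\cdot(\tilde p-p).
\]
We write $D\bar u(z+)$ for the essential limit of $D\bar u(x)$ as $\dn{x}\to z$ with $x>z$, when it exists. If the shifted partial delta derivatives of $\bar u$ are continuous from the right at $z$, this is their value at $z$.

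\begin{df}
Let $z\in\T$ satisfy $\sigma_i(z_i)<\sup\T_i$ for all $i$. The \emph{Weierstrass set} $W(z)$ consists of the $q\in\R^d$ such that
\begin{equation}\label{wf}
E\bigl(z,\bar u(\sigma(z)),D\bar u(z+),D\bar u(z+)+q\bigr)\geq0
\end{equation}
for every box with $a\leq z$ and $\sigma(z)<b$, every $f$, and every strong local minimizer $\bar u$ of \eqref{vp} for which $D\bar u(z+)$ exists.
\end{df}

The classical proof of \eqref{wf} joins the gradients $0$ and $q$ along a hyperplane. On time scales such a junction can create other gradients.

\begin{Example}
Let $\mathcal{C}$ be the middle-thirds Cantor set and $\T=\mathcal{C}^2$. For $u=(t_1-t_2)_+$ we have $Du=(0,-1)$ on the whole square $(\frac13,\frac23)^2$. For $u=(t_1+t_2-1)_+$, on the other hand, the symmetry $\mathcal{C}=1-\mathcal{C}$ gives $Du\in\{(0,0),(1,1)\}$ almost everywhere.
\end{Example}

Two geometric properties decide the matter.

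\begin{df}
The product $\T_J$ is \emph{nonporous at $z$} if, for every $\delta\in(0,1)$, there are intervals $I_i\subset[z_i,z_i+\delta]$, $i\in J$, of a common length $\ell>0$, such that every subinterval of $I_i$ of length $\delta\ell$ meets $\T_i$.
\end{df}

\begin{df}\label{def:res}
Let $J=\{i:q_i\neq0\}$ have $m\geq2$ elements. The vector $q$ is \emph{resonant at $z$} if the $q_i$, $i\in J$, have the same sign, and there are numbers $r_k>0$ and points $z_i\leq s_i^k<t_i^k$ of $\T_i$ such that, for each $i\in J$,
\[
t_i^k\to z_i,\qquad \frac{|q_i|(t_i^k-s_i^k)}{r_k}\to1,\qquad
\frac{\mu_i(t_i^k)}{r_k}\to\infty,\qquad
\frac{(\T_i\cap[s_i^k,t_i^k])-s_i^k}{t_i^k-s_i^k}\to F_i .
\]
The last limit is in the Hausdorff metric, and the compact sets $F_i\subset[0,1]$ must satisfy
\[
F_j=1-F_i\quad\text{if }J=\{i,j\},\qquad\qquad
F_i=\{0,1\}\text{ for all }i\in J\quad\text{if }m\geq3 .
\]
\end{df}

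Thus resonance asks for small matching pieces of the time scales, each followed by a much longer gap.

\begin{Th}[Weierstrass condition on products of time scales]\label{main}
Let $z\in\T$ satisfy $\sigma_i(z_i)<\sup\T_i$ for all $i$, let $q\in\R^d\setminus\{0\}$, and let $J=\{i:q_i\neq0\}$ have $m$ elements. Then $q\in W(z)$ if and only if $z_i$ is right-dense for every $i\in J$ and at least one of the following holds:
\begin{itemize}
\item[\rm(a)] $m=1$;
\item[\rm(b)] $m\geq2$ and $\T_J$ is nonporous at $z$;
\item[\rm(c)] $m\geq2$ and $q$ is resonant at $z$.
\end{itemize}
If the $z_i$, $i\in J$, are right-dense and {\rm(a)--(c)} all fail, then there are $\kappa>0$ and a box with $a=z$, $\sigma(z)<b$, on which $\bar u=0$ is the unique global minimizer, under zero boundary values, for
\begin{equation}\label{quartic}
f(p)=|p|^2\bigl(|p-q|^2-\kappa\bigr),
\end{equation}
although $E(z,0,0,q)=-\kappa|q|^2<0$.
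\end{Th}

\begin{Cor}\label{cor}
Let $d\geq2$ and let $z$ be as in Theorem~\ref{main}. Then $W(z)=\R^d$ if and only if $\T$ is nonporous at $z$.
\end{Cor}

\begin{proof}
If $\T$ is nonporous at $z$, then so is every $\T_J$, and every $z_i$ is right-dense. For the converse, apply the theorem to $q=(-1,1,\dots,1)$, which is never resonant.
\end{proof}

We first prove that the conditions of Theorem~\ref{main} are sufficient. A \emph{needle sequence} for $q$ consists of Lipschitz functions $\varphi_k$ on $R$ vanishing on $\partial R$, and sets $A_k\subset\Omega$ of positive measure, such that $\|\varphi_k\|_0\to0$, the $D\varphi_k$ are uniformly bounded, and
\begin{equation}\label{needle}
\int_\Omega|D\varphi_k|=O(|A_k|),\qquad
\int_\Omega|D\varphi_k-q\one_{A_k}|^2=o(|A_k|).
\end{equation}

\begin{Lemma}\label{lem:needle}
If $\bar u$ is a strong local minimizer and $(\varphi_k,A_k)$ is a needle sequence for $q$, then
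\[
\liminf_{k\to\infty}\frac1{|A_k|}\int_{A_k}
E(\dn{x},\bar u^\sigma,D\bar u,D\bar u+q)\,dx\geq0 .
\]
\end{Lemma}

\begin{proof}
For $\xi\in\R^{1+d}$, let $\mathcal{R}(x,\xi)$ be the remainder in the first-order Taylor expansion of $f(\dn{x},\cdot,\cdot)$ at $(\bar u^\sigma(x),D\bar u(x))$ with increment $\xi$. On bounded sets of $\xi$, uniformly in $x$, it is Lipschitz in $\xi$ and satisfies $|\mathcal{R}|\leq\varepsilon|\xi|+C_\varepsilon|\xi|^2$ for every $\varepsilon>0$.

Put $\xi_k=(\varphi_k^\sigma,D\varphi_k)$. The derivative of $\tau\mapsto\mathcal{L}[\bar u+\tau\varphi_k]$ vanishes at $0$, so for large $k$
\[
0\leq\mathcal{L}[\bar u+\varphi_k]-\mathcal{L}[\bar u]=\int_\Omega\mathcal{R}(x,\xi_k)\,dx .
\]
By \eqref{ftc} and \eqref{needle}, $\int|\varphi_k^\sigma|=O(|A_k|)$, and hence $\int|\varphi_k^\sigma|^2=o(|A_k|)$. The bound on $\mathcal{R}$ now shows that the integral over $\Omega\setminus A_k$ is $o(|A_k|)$. By the Lipschitz property and the Cauchy--Schwarz inequality, the integral over $A_k$ is $\int_{A_k}\mathcal{R}(x,(0,q))\,dx+o(|A_k|)$. Since $\mathcal{R}(x,(0,q))$ is the excess in the statement, the result follows.
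\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}: sufficiency]
By Lemma~\ref{lem:needle}, it is enough to find a needle sequence with $x>z$ on $A_k$ and $\sup_{A_k}|\dn{x}-z|\to0$. We first work in the variables $t_J$ only. We construct a needle sequence $(\psi_k,A_k)$ for $q_J$ such that
\begin{equation}\label{supp}
A_k\cup\{\psi_k\neq0\}\subset\prod_{i\in J}(z_i,z_i+\delta_k),\qquad\delta_k\to0 .
\end{equation}

\emph{Case} (a). Let $J=\{i\}$. Choose $z_i<s_k<s_k'$ in $\T_i$ with $s_k'\to z_i$ and $(s_k-z_i)/(s_k'-z_i)\to0$. Let $\psi_k$ vanish outside $(z_i,s_k')$, equal $q_i(t_i-z_i)$ on $[z_i,s_k]$, and be affine on $[s_k,s_k']$. With $A_k=(z_i,s_k)$, the two integrals in \eqref{needle} are $2|q||A_k|$ and $|q|^2|A_k|^2/(s_k'-s_k)$, as required.

\emph{Case} (b). For $0<h<1$ and $y\in\R^m$, put
\[
\Phi_h(y)=\bigl(\min\{q_J\cdot y,\ h(1-|y|)\}\bigr)_+,\qquad
A^h=\{y:0<q_J\cdot y<h(1-|y|)\}.
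\]
The function $\Phi_h$ is Lipschitz, supported in the unit ball, and of class $C^1$ off a closed null set. Its gradient is $q_J$ on $A^h$ and has norm at most $h$ almost everywhere else. Moreover $|A^h|\geq ch$, with $c>0$ independent of $h$.

Let $c^k$ and $4r_k$ be the centre and the side of a cube $\prod I_i$ given by nonporosity with $\delta=1/k$. Put $\psi(t)=r_k\Phi_h((t-c^k)/r_k)$ and $A=c^k+r_kA^h$. For large $k$ the function $y\mapsto D\psi(c^k+r_ky)$ vanishes outside $[-2,2]^m$, and as $k\to\infty$ it tends to $\nabla\Phi_h$ boundedly almost everywhere. Thus, for $k$ large in terms of $h$,
\[
\int|D\psi|\leq C|A|,\qquad\int|D\psi-q_J\one_A|^2\leq Ch|A| ,
\]
with $C$ independent of $h$. Letting $h\to0$ gives the sequence.

\emph{Case} (c). Changing the sign of $\psi_k$ if necessary, we may assume $q_i>0$ for $i\in J$. We may also take $r_k=\min_iq_i(t_i^k-s_i^k)$. Define
\[
\psi_k(t)=\Bigl(r_k-\sum_{i\in J}q_i(t_i^k-t_i)\Bigr)_+\quad\text{if }t\leq t^k,
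\qquad \psi_k(t)=0\quad\text{otherwise}.
\]
This function vanishes if some $t_i\leq s_i^k$. Outside $\Pi_k=\prod(s_i^k,t_i^k)$, up to a null set, $D_i\psi_k$ is nonzero only if $x_i$ lies in the gap following $t_i^k$ and $x_j\in(s_j^k,t_j^k)$ for $j\neq i$. There $|D_i\psi_k|\leq r_k/\mu_i(t_i^k)\to0$. So the integrals of $|D\psi_k|$ and $|D\psi_k|^2$ outside $\Pi_k$ are $O(r_k^m)$ and $o(r_k^m)$, respectively.

In $\Pi_k$ use the coordinates $y_i=(x_i-s_i^k)/(t_i^k-s_i^k)$, and let $\dn{y_i}$, $\up{y_i}$ refer to $F_i$. Put $\gamma_i=m-1-\sum_{j\neq i}\up{y_j}$. In both cases of Definition~\ref{def:res} we have $\gamma_i\in F_i$. By (iii), for almost every $y$, the number $D_i\psi_k/q_i$ is the mean slope of $\tau\mapsto\tau_+$ on a possibly degenerate interval whose ends tend to $\dn{y_i}-\gamma_i$ and $\up{y_i}-\gamma_i$. As $\gamma_i\in F_i$, this slope tends to $1$ if $y_i>\gamma_i$ and to $0$ if $y_i<\gamma_i$.

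The inequality $y_i>\gamma_i$ is equivalent to $\sum_j\up{y_j}>m-1$. This condition does not depend on $i$, and it defines a subset of $(0,1)^m$ of positive measure. Let $A_k$ be the corresponding subset of $\Pi_k$. Then $|A_k|$ is comparable to $r_k^m$, and \eqref{needle} follows by dominated convergence.

\emph{The remaining variables.} For $j\notin J$ choose $s_j\in\T_j\cap(z_j,b_j)$, equal to $\sigma_j(z_j)$ if $z_j$ is right-scattered and as close to $z_j$ as we wish otherwise. Put $B=\prod_{j\notin J}(z_j,s_j)$ and
\[
\zeta(t)=\prod_{j\notin J}\min\bigl\{1,\ (t_j-z_j)_+/\varepsilon,\ (s_j+\varepsilon-t_j)_+/\varepsilon\bigr\}.
\]
As $\varepsilon\to0$, $\zeta^\sigma\to\one_B$ almost everywhere. Given $\delta\in(0,1)$, fix $\varepsilon<\min(b_j-s_j)$ with $\int|\zeta^\sigma-\one_B|\leq\delta|B|$.

For $\varphi=\psi_k\zeta$ we have $D_i\varphi=\zeta^\sigma D_i\psi_k$ if $i\in J$, and $D_j\varphi=\psi_k^\sigma D_j\zeta$ if $j\notin J$. By \eqref{ftc} and \eqref{supp}, $\int|\psi_k^\sigma|\leq\delta_k\int|D\psi_k|=o(|A_k|)$. Hence, for $k$ large in terms of $\zeta$ and $\delta$,
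\[
|D\varphi|\leq C,\qquad\int|D\varphi|\leq C|A_k\times B|,\qquad
\int|D\varphi-q\one_{A_k\times B}|^2\leq C\delta|A_k\times B| ,
\]
with $C$ independent of $B$ and $\delta$. A diagonal choice gives the required needle sequence.
\end{proof}

The converse rests on three lemmas. The first reduces matters to functions with a fixed Lipschitz constant. The usual truncation \cite{AF} needs a modification, because neighbouring gaps may have very different lengths.

\begin{Lemma}\label{lem:trunc}
Let $\lambda>0$ and $L=2^{d+2}(d\lambda+1)$. Let $K$ be a product of $d$ time scales, each unbounded in both directions. Let $u$ be Lipschitz on $K$, with $G=(|Du|-\lambda)_+\in L^2(\R^d)$. Then there is an $L$-Lipschitz function $v$ on $K$ such that, for every $\varepsilon>0$,
\[
\bigl|\{|Du-Dv|>\varepsilon\}\bigr|\leq C(d,\lambda,\varepsilon)\int G^2 .
\]
\end{Lemma}

\begin{proof}
Let $M_i$ be the uncentred Hardy--Littlewood maximal operator in the variable $x_i$. It is bounded on $L^2$ \cite{Stein}, so the set $\Gamma=\{\sum_iM_i\cdots M_1G\leq1\}$ satisfies $|\R^d\setminus\Gamma|\leq C\int G^2$.

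Let $x\in\Gamma$, $t=\up{x}$ and $r>0$. If a function $F\geq0$ of one variable is constant on each gap of $K_j$, then
\begin{equation}\label{max}
\frac1r\int_{t_j-r}^{t_j}F\leq M_jF(x_j).
\end{equation}
Indeed, either $x_j\in[t_j-r,t_j]$, or $x_j$ and $(t_j-r,t_j)$ lie in one gap. For $y\in t-[0,r]^d$, formula \eqref{ftc} gives
\[
|u(t)-u(\up{y})|\leq d\lambda r+
\sum_i\int_{t_i-r}^{t_i}G(y_1,\dots,y_{i-1},\tau,x_{i+1},\dots,x_d)\,d\tau .
\]
Average over $y$, and apply \eqref{max} to the $i$th term in the variables $1,\dots,i$ successively. It follows that the mean of $|u(t)-u(\up{y})|$ over $t-[0,r]^d$ is at most $(d\lambda+1)r$.

If $t,\tilde t\in\up{\Gamma}$ and $r=2|t-\tilde t|$, the two cubes $t-[0,r]^d$ and $\tilde t-[0,r]^d$ share at least the fraction $2^{-d}$ of their volume. Hence $|u(t)-u(\tilde t)|\leq L|t-\tilde t|$. Let $v$ be an $L$-Lipschitz extension of the restriction of $u$ to $\up{\Gamma}$.

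Fix $i$ and $\delta\in(0,1)$. Outside a set of measure at most $C_\delta\int G^2$ we have
\[
x\in\Gamma,\qquad M_i\one_{\R^d\setminus\Gamma}(x)<\delta/2,\qquad M_iG(x)\leq\delta .
\]
At almost every such $x$ with $x_i\in K_i$ we have $D_iu=D_iv$, because the derivatives of two interpolants agree almost everywhere on the set where the interpolants agree. Suppose instead that $x_i$ lies in a gap $(s,s+\ell)$. Then $u=v$ at $(s+\ell,\up{x'})$. The second condition provides $\tau\in[s-\delta\ell,s]$ with $(\tau,x')\in\Gamma$, so $u=v$ at $(\up{\tau},\up{x'})$, where $\up{\tau}\in[s-\delta\ell,s]$. By \eqref{ftc} and the third condition,
\[
|u-v|(s,\up{x'})\leq(\lambda+2+L)\delta\ell .
\]
Thus $|D_iu(x)-D_iv(x)|\leq(\lambda+2+L)\delta$, and it remains to take $\delta$ small.
\end{proof}

The second lemma describes the limits of functions whose gradient is close to $\{0,q\}$.

\begin{Lemma}\label{lem:rigid}
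Let $d\geq2$ and $q_i\neq0$ for all $i$. Let $K$ be a product of $d$ time scales, each unbounded below. Let $w$ be Lipschitz on $K$, with $Dw=\theta q$ almost everywhere in $\conv K$, where $0\leq\theta\leq1$. Assume that $\theta\in\{0,1\}$ at almost every point that has a coordinate in a gap. Then
\[
w(y)=g(q\cdot y),\qquad y\in K,
\]
for a Lipschitz function $g$ on $\Lambda=q\cdot\conv K$ with $0\leq g'\leq1$. Moreover, if $I$ is a gap of $K_i$ and $y'\in\prod_{j\neq i}K_j$, then $g$ is affine with slope $0$ or $1$ on $q\cdot(I\times\{y'\})$.
\end{Lemma}

\begin{proof}
By (ii) and continuity, for every gap $(s,s')$ of $K_i$ and every $y'\in\prod_{j\neq i}K_j$,
\begin{equation}\label{edge}
\frac{w(s',y')-w(s,y')}{q_i(s'-s)}\in\{0,1\}.
\end{equation}

Let first $d=2$. We extend $w$ to a function $V$ on $\conv K$. On the axis-parallel lines through points of $K$, we use the interpolants. We cut each rectangle $I\times I'$ formed by two gaps along its descending diagonal, and interpolate affinely on both triangles. Then $V$ is uniformly Lipschitz on all horizontal and vertical lines, and so it is Lipschitz. We claim that $\nabla V\in[0,1]q$ almost everywhere.

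On $K$ we have $\nabla V=Dw$ almost everywhere. On $I\times K_2$, where $I=(s,s')$ is a gap,
\[
V(y)=w(s',y_2)-(s'-y_1)q_1h(y_2),
\]
with $h$ the quotient \eqref{edge}. Since $h$ is continuous and two-valued, it is locally constant on $K_2$. So again $\nabla V=Dw$ almost everywhere. The same holds on $K_1\times I'$.

On a rectangle $I\times I'$, the quotients \eqref{edge} of the top and right edges have a common value $\theta_0$, because $Dw=\theta q$. Let $\theta_1$ and $\theta_2$ be those of the bottom and left edges. Going around the rectangle gives
\[
q_1|I|(\theta_1-\theta_0)=q_2|I'|(\theta_2-\theta_0).
\]
So $\theta_1=\theta_0$ if and only if $\theta_2=\theta_0$. As all three numbers lie in $\{0,1\}$, we get $\theta_1=\theta_2$. The gradients on the two triangles are therefore $\theta_0q$ and $\theta_1q$. This proves the claim. Since $\conv K$ is convex, $V=g(q\cdot y)$ with $0\leq g'\leq1$.

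For general $d$, this representation holds on a dense set of the coordinate planes of $K$, by Fubini's theorem and (ii). By the Arzel\`a--Ascoli theorem it holds on all of them, with $g$ depending on the plane.

Call a polygon with vertices in $K$ \emph{monotone} if each step changes one coordinate and increases $q\cdot y$. Its \emph{profile} is the interpolant of $w$ along it, written as a function of $q\cdot y$. For a polygon in a coordinate plane, the profile is a restriction of the function $g$ of that plane. This follows from \eqref{edge}, since a function with $0\leq g'\leq1$ is affine on any interval where its mean slope is $0$ or $1$. Consequently, interchanging two consecutive steps in different directions does not alter the profile.

Two monotone polygons with the same ends differ by finitely many such interchanges, once their steps are subdivided along a common finite grid. So the profile depends only on the ends. Take as ends the corners of $K\cap[-N,N]^d$ at which $q\cdot y$ is least and greatest. Every point of this set, and every segment $I\times\{y'\}$ with ends in it, lies on a monotone polygon between these corners. The profiles extend one another as $N$ grows, and they define the required $g$.
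\end{proof}

The third lemma is the transition layer estimate. For a box $R$, let $\widetilde R$ be the product of the time scales
\[
(-\infty,a_i]\cup(\T_i\cap[a_i,b_i])\cup[b_i,\infty).
\]

\begin{Lemma}\label{lem:layer}
Let $d\geq2$, and let $q_i\neq0$ and $z_i$ be right-dense for all $i$. Assume that {\rm(b)} and {\rm(c)} fail. For every $L>0$ there are $\varepsilon\in(0,1)$, $C>0$ and a box $R$ with $a=z$ such that
\[
|S|\leq C\,\bigl|\{x\in\R^d:|Dv(x)-q\one_S(x)|>2\varepsilon\}\bigr|
\]
for every $L$-Lipschitz function $v$ on $\widetilde R$ and every measurable $S\subset\Omega$.
\end{Lemma}

\begin{proof}
Let $B$ be the set on the right, and put
\[
Q(x,r)=x+[-r,r]^d,\qquad q_*=\min_i|q_i|,\qquad q^*=\sum_i|q_i|,\qquad
\eta=\frac12\Bigl(\frac{q_*}{8q^*}\Bigr)^d .
\]
By the weak type $(1,1)$ maximal inequality \cite{Stein}, it suffices to find $R$ and $\varepsilon$ with the following property: for all $v$ and $S$, and every density point $x\in S$, there is $r$ with $|B\cap Q(x,r)|>\varepsilon|Q(x,r)|$.

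Suppose that this is impossible. Take boxes $R_k$ with corners $z$ and $b^k\to z$, and numbers $\varepsilon_k\to0$. Let $v_k$, $S_k$, $x^k$ violate the property. We shall deduce (b) or (c).

\smallskip
\emph{Step 1: blow-up.} The ratio $|S_k\cap Q(x^k,r)|/|Q(x^k,r)|$ is continuous in $r$, with limit $1$ at $0$ and limit $0$ at $\infty$. Let $r_k$ be the largest $r$ at which it equals $\eta$. We pass to the variable $y=(x-x^k)/r_k$. Let $K^k$ be the image of $\widetilde R_k$, with ceiling $\up{\cdot}_k$, and let $\chi_k$ be the indicator of the image of $S_k$. Extend $v_k(x^k+r_ky)/r_k$ to an $L$-Lipschitz function on $\R^d$, subtract its value at $0$, and call the result $w_k$. By the choice of $x^k$,
\begin{equation}\label{approx}
Dw_k-q\chi_k\to0\quad\text{in }L^1_{\rm loc}(\R^d),
\end{equation}
where $D$ refers to $K^k$.

Along a subsequence, $w_k\to w$ locally uniformly, $\chi_k\to\theta$ weakly$^*$ in $L^\infty$, and $K_i^k\to K_i$ as in (iii). We may also assume that the images of $z_i$ and $b_i^k$ tend to $\alpha_i\in[-\infty,0]$ and $\beta_i\in[0,\infty]$. Then $0\leq\theta\leq1$ and
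\begin{equation}\label{dens}
\int_{Q(0,r)}\theta\leq\eta|Q(0,r)|\quad\text{for }r\geq1,\quad\text{with equality for }r=1 .
\end{equation}
The set $K_i$ contains $\R\setminus[\alpha_i,\beta_i]$, and $\theta=0$ where $y_i\notin[\alpha_i,\beta_i]$. The set $K_i^0=K_i\cap[\alpha_i,\beta_i]$ is the limit of the images of $\T_i\cap[z_i,b_i^k]$.

We note that (b) holds if every $K_i^0$ contains a nondegenerate interval, or if every $K_i^0$ contains an infinite arithmetic progression. Indeed, given $\delta$, in either case there are compact intervals of a common length $\ell$, interior to $\conv K_i^0$, in which every subinterval of length $\delta\ell/2$ meets $K_i^0$. For large $k$, their preimages are as required for nonporosity.

\smallskip
\emph{Step 2: gaps that become infinite.} Put $l_i=\inf K_i$, $n_i=\sup K_i$ (with $\sup\emptyset=-\infty$), and $P=\prod(-\infty,n_i)$. We show that $\theta=0$ almost everywhere outside $P$ and on each set $P\cap\{y_i<l_i\}$.

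Let $O$ be a nonempty set of the latter form, or of the form
\[
\prod_{j\in\mathcal{I}}(n_j,\infty)\times\prod_{j\notin\mathcal{I}}(-\infty,n_j),\qquad i\in\mathcal{I}.
\]
Let $y$ range over a compact subset of $O$. For large $k$, the coordinate $y_i$ stays in a single gap of $K_i^k$, whose length tends to infinity. For $j\neq i$, the oscillation of $\up{y_j}_k$ stays bounded. As $w_k$ is $L$-Lipschitz, the oscillation of the difference quotient $D_iw_k$ tends to zero. By \eqref{approx}, $\chi_k$ converges in $L^1_{\rm loc}(O)$ to a constant, which must be $0$ or $1$. Since $O$ contains an orthant and $\eta<2^{-d}$, \eqref{dens} excludes the value $1$.

In particular $P\neq\emptyset$, so no $K_i$ is empty, and $\theta$ does not vanish almost everywhere in $P$.

\smallskip
\emph{Step 3: the limit equation.} Ceilings without an index now refer to $K=\prod K_i$. Let $s<s'$ be points of $K_i$. Approximate them by points of $K_i^k$ and pass to the limit in \eqref{ftc}. The left side converges for almost every $y'$ by (iii), and the right side converges weakly in $y'$ by \eqref{approx}. We get
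\begin{equation}\label{limit}
w(s',\up{y'})-w(s,\up{y'})=q_i\int_s^{s'}\theta(\tau,y')\,d\tau
\end{equation}
for almost every $y'\in\prod_{j\neq i}(-\infty,n_j)$. By continuity, the exceptional set can be chosen independent of $s$ and $s'$.

On the part of $P$ where $y_i$ lies in a gap of $K_i$, the quotient $D_iw_k$ converges almost everywhere to the corresponding quotient of $w$. Hence $\chi_k$ converges strongly there, and $\theta$ is constant along the gap and takes only the values $0$ and $1$.

If $l_i>-\infty$, then $\alpha_i=-\infty$. In this case Step~2, (ii) and \eqref{limit} in the directions $j\neq i$ show that $w$ is constant on $K\cap\{y_i=l_i\}$. For every such $i$ we add $(-\infty,l_i]$ to $K_i$ and redefine $\alpha_i=l_i$. On the enlarged product we replace $w(y)$ by its value at $(\max\{y_j,l_j\})_{j}$. The sets $K_i^0$ do not change, and $\theta$ still vanishes where some $y_i\notin[\alpha_i,\beta_i]$.

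Now every $K_i$ is unbounded below and $Dw=\theta q$ almost everywhere in $P$. Lemma~\ref{lem:rigid} gives $w=g(q\cdot y)$ on $K$, and $g$ is not constant by Step~2. Let $Z$ be the set of interior points of $\Lambda$ in no neighbourhood of which $g$ is affine. For $y\in\conv K$ we have two rules.
\begin{itemize}
\item[(R1)] If some $y_i\notin[\alpha_i,\beta_i]$, then $g$ is constant near $q\cdot y$.
\item[(R2)] If $q\cdot y\in Z$ and $y_j\in K_j$ for all $j\neq i$, then $y_i\in K_i^0$.
\end{itemize}
For (R1), let $y_i<\alpha_i$, say. By \eqref{ftc} and (ii), $w$ is constant on the part of $K$ where the $i$th coordinate is less than $\alpha_i$. The monotone function $g$ is then constant on the image of the convex hull of this part, which contains a neighbourhood of $q\cdot y$. Rule (R2) follows from (R1) and the last assertion of Lemma~\ref{lem:rigid}.

\smallskip
\emph{Step 4: the three possible configurations.}

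\emph{Case 1: $Z\neq\emptyset$ and $\Lambda\neq\R$.} Since all $K_i$ are unbounded below, the $q_i$ have the same sign, say positive, and all $n_i$ are finite. Take $c\in Z$ and put
\[
\omega=q\cdot n-c>0,\qquad H_i=[0,1]\cap\{q_i(n_i-s)/\omega:s\in K_i^0\}.
\]
Each $H_i$ is closed and contains $0$. By (R2), if $h_j\in H_j$ for $j\neq i$ and $\sum h_j\leq1$, then $1-\sum h_j\in H_i$. In particular $1\in H_i$, and $H_i=1-H_j$ for $i\neq j$.

The largest point of $K_i^k$ not exceeding $n_i+1$ tends to $n_i$, and it is followed by a gap whose length tends to infinity. This gap is the image of a gap of $\T_i$; let $t_i^k$ be the left end of the latter. Choose $s_i^k\in\T_i\cap[z_i,b_i^k]$ with image tending to $n_i-\omega/q_i$. With $\omega r_k$ in place of $r_k$, the four limits in Definition~\ref{def:res} hold, with $F_i=1-H_i$. For $d=2$ this is (c).

For $d\geq3$, all $H_i$ equal one set $H=1-H$. Moreover $h+h'\in H$ whenever $h,h'\in H$ and $h+h'\leq1$. If $0$ is an accumulation point of $H$, it follows that $H=[0,1]$, and (b) holds by Step~1. Otherwise let $h$ be the least positive element of $H$. Repeating the choice of $s_i^k$ with $h\omega$ in place of $\omega$ gives $F_i=\{0,1\}$, and (c) holds.

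\emph{Case 2: $\Lambda=\R$ and $Z$ contains two points $c\neq c'$.} Fix $i$. There are $j\neq i$ and a choice of sign such that $\xi=\pm(e_i/q_i-e_j/q_j)$ satisfies $\xi+\conv K\subset\conv K$. Indeed, if $q$ has coordinates of both signs, we can make both nonzero coordinates of $\xi$ negative. Otherwise some $n_\nu$ is infinite, and we can make $\xi_\nu$ the only positive coordinate.

Fix points of the factors of $K$ other than $K_i$ and $K_j$. The set $K_i$ is unbounded in the direction of $\xi_i$; let $s\in K_i$ be far out in that direction. The point $y$ with the fixed coordinates, $y_i=s$ and $q\cdot y=c$ lies in $\conv K$. So $y_j\in K_j$ by (R2). Applying (R2) to $y+(c'-c)e_i/q_i$ gives $s+(c'-c)/q_i\in K_i^0$. Exchanging $c$ and $c'$ gives $s-(c'-c)/q_i\in K_i^0$. By iteration, $K_i^0$ contains an infinite arithmetic progression. Since $i$ was arbitrary, (b) holds.

\emph{Case 3: $Z=\emptyset$, or $\Lambda=\R$ and $Z$ is a single point.} Then $g$ is affine with a slope $\gamma\in(0,1]$ on an open half-line $\Lambda_0\subset\Lambda$. Changing the signs of $q$ and $w$ if necessary, we assume that $\Lambda_0$ is unbounded above.

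Suppose that $\gamma=1$. By Lemma~\ref{lem:rigid}, $\theta(y)=1$ for almost every $y\in P$ with $q\cdot\up{y}\in\Lambda_0$. Choose $i$ such that $q_iK_i$ is unbounded above, and take $s\in K_i$ with $N=q_is$ large. Fix $y^0\in K$ and put $\ell=N/(2q^*)$. Consider the cube in $P$ given by
\[
|y_i-s|<\ell,\qquad q_i(y_i-s)>0,\qquad y_j^0-\ell<y_j<y_j^0\quad(j\neq i).
\]
On this cube $q_i\up{y_i}\geq N$ and $|\up{y_j}-y_j^0|\leq\ell$, so $q\cdot\up{y}\geq N/2-O(1)$. For large $N$ we therefore have $\theta=1$ on it. The cube then lies in $Q(0,2N/q_*)$ and fills the fraction $2\eta$ of it, contrary to \eqref{dens}.

Hence $0<\gamma<1$. Take $y\in K$ with $q\cdot y\in\Lambda_0$. For small $\delta>0$, no interval $[y_i-\delta,y_i]$ meets a gap of $K_i$, by Lemma~\ref{lem:rigid}, or leaves $[\alpha_i,\beta_i]$, by (R1). So every $K_i^0$ contains a nondegenerate interval, and (b) holds.

In every case we have contradicted the hypothesis.
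\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}: necessity]
Suppose first that $z_i$ is right-scattered for some $i\in J$. On a box with $a=z$ and $\sigma(z)<b$, the set $\{t_i=z_i\}$ is open and closed. So
\[
f(t,p)=p_i^2-2\cdot\one_{\{t_i=z_i\}}\,p_i^4/q_i^2
\]
satisfies our assumptions. Where $\dn{x_i}=z_i$ we have $|D_iu|\leq2\|u\|_0/\mu_i(z_i)$. Hence $\bar u=0$ is a strong local minimizer, while $E(z,0,0,q)=-q_i^2<0$.

Now let the $z_i$, $i\in J$, be right-dense, and let (a)--(c) fail. Put $\lambda=|q|+1$. We claim that there are $\varepsilon\in(0,1)$, $C>0$ and a box with $a=z$, $\sigma(z)<b$, such that every Lipschitz $u$ vanishing on $\partial R$ satisfies
\begin{equation}\label{key}
|S|\leq C\int_{\Omega\setminus S}|Du|^2,\qquad
S=\{x\in\Omega:|Du-q|\leq\varepsilon\}.
\end{equation}

Let $m=d$. Take $L$ from Lemma~\ref{lem:trunc}, and then $R$ and $\varepsilon$ from Lemma~\ref{lem:layer}. Extend $u$ by zero to $\widetilde R$, and let $v$ be given by Lemma~\ref{lem:trunc}. Up to a null set,
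\[
\{|Dv-q\one_S|>2\varepsilon\}\subset
\{x\in\Omega\setminus S:|Du|>\varepsilon\}\cup\{|Du-Dv|>\varepsilon\}.
\]
Since $(|Du|-\lambda)_+$ vanishes on $S$, both sets on the right have measure at most $C\int_{\Omega\setminus S}|Du|^2$. Lemma~\ref{lem:layer} gives \eqref{key}.

If $m<d$, take the box just found in the variables $t_J$, and any $b_j>\sigma_j(z_j)$ in $\T_j$ for $j\notin J$. Apply the estimate with the other variables fixed, and integrate over them. This gives $|S'|\leq C\int_{\Omega\setminus S'}|Du|^2$ for $S'=\{x\in\Omega:|(Du)_J-q_J|\leq\varepsilon\}$. As $S\subset S'$, \eqref{key} follows.

Since $|Du|\leq\lambda$ on $S$, \eqref{key} yields $\int_\Omega|Du|^2\leq(1+C\lambda^2)\int_{\Omega\setminus S}|Du|^2$. Put $\kappa=\varepsilon^2/(2+2C\lambda^2)$. For the Lagrangian \eqref{quartic} we obtain
\[
\mathcal{L}[u]\geq\varepsilon^2\int_{\Omega\setminus S}|Du|^2-\kappa\int_\Omega|Du|^2
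\geq\kappa\int_\Omega|Du|^2 .
\]
Thus $\bar u=0$ is the unique global minimizer. Since $E(z,0,0,q)=f(q)=-\kappa|q|^2$, we have $q\notin W(z)$.
\end{proof}

\begin{Remark}
Under our continuity assumptions on $f$, the case $d=1$ contains \cite[Theorem~3.3]{MT}. Right-dense points are covered by (a). At a left-dense point, the mirror image of the needle in case (a) and Lemma~\ref{lem:needle} give the inequality for the left-hand limits. These needles are piecewise affine with nodes in $\T$, so minimality in the class $C^1_{prd}$ used in \cite{MT} is enough. At a right-scattered point, the convexity assumed in \cite{MT} gives $E\geq0$ directly.
\end{Remark}

\begin{Remark}
A compact subset of $\R^d$ has Assouad dimension $d$ if and only if the unit ball is one of its weak tangents \cite[Theorem~2.4]{FY}; see also \cite{Luu}. The condition in Corollary~\ref{cor} therefore says that $\T\cap\prod[z_i,z_i+\delta]$ has Assouad dimension $d$ for every $\delta>0$.
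\end{Remark}


\section{Special Cases}
\label{sec:ex}

For $\T=\R^k\times\Z^{d-k}$, Theorem~\ref{main} gives $W(z)=\R^k\times\{0\}$ at every point. The case $k=d$ is the classical Weierstrass condition.

\medskip

Let every factor be the harmonic time scale $\{1/n:n\in\N\}\cup\{0\}$ considered in \cite{MT}. Its gaps in $[1/(2n),1/n]$ are shorter than $1/n^2$, so $\T$ is nonporous at $0$. Hence $W(0)=\R^d$, although $\T$ is countable.

\medskip

Let every factor be the quantum time scale $\{\nu^n:n\in\Z\}\cup\{0\}$, with $\nu>1$. The upper half of a bounded interval in $[0,\infty)$ contains at most $1+\log_\nu2$ of its points, so (b) fails. For points $s<t$ of this time scale we have $\mu(t)\leq\nu(t-s)$, so (c) fails. Hence $W(0)$ is the union of the coordinate axes.

\medskip

Let every factor be $\{1/n!:n\in\N\}\cup\{0\}$. Condition (b) fails for the same reason. If $s<t=1/n!$ are points of the time scale, then $s\leq t/(n+1)$ and $\mu(t)=(n-1)t$. As $n\to\infty$, the normalized pieces therefore tend to $\{0,1\}$, and $\mu(t)/(t-s)\to\infty$. A ratio of large factorials can have a finite positive limit only if this limit is $1$. Hence $W(0)$ consists of the vectors whose nonzero coordinates are all equal.

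\medskip

Finally, let $\T=\mathcal{C}^d$, and let every coordinate of $z$ be right-dense. We show that $q\in W(z)$ if and only if $q$ has at most one nonzero coordinate, or has exactly two and their ratio is an integer power of $3$. Every interval $I\subset[0,1]$ contains an open interval of length $|I|/18$ that misses $\mathcal{C}$. So (b) fails, and only resonance has to be examined.

The distance between two gaps of $\mathcal{C}$ is at least the length of the shorter one. A piece close to $\{0,1\}$ therefore cannot be followed by a much longer gap. This excludes $m\geq3$.

Let $J=\{1,2\}$ and let $q$ be resonant. The longest gaps of $F_1$ and $F_2=1-F_1$ have the same positive length. The lengths of all gaps of $\mathcal{C}$ are powers of $3$. So
\[
\frac{q_1}{q_2}=\lim_{k\to\infty}\frac{t_2^k-s_2^k}{t_1^k-s_1^k}
\]
is a positive limit of integer powers of $3$, and hence is such a power.

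Conversely, let $q_1/q_2=3^j$. Take left ends $t_i^k>z_i$ of gaps, tending to $z_i$. Put $s_1^k=t_1^k-3^{-n_k-j}$ and $s_2^k=t_2^k-3^{-n_k}$. If $n_k$ grows fast enough, both pieces are similar copies of $\mathcal{C}=1-\mathcal{C}$, and all the requirements of Definition~\ref{def:res} are met. In particular, for $d=2$,
\[
W(z)=\{q:q_1q_2=0\}\cup\bigcup_{j\in\Z}\{q:q_1=3^jq_2\}.
\]


\begin{thebibliography}{99}

\bibitem{AF}
E. Acerbi and N. Fusco, Semicontinuity problems in the calculus of variations, \emph{Arch. Rational Mech. Anal.} 86 (1984), 125--145.

\bibitem{BJ87}
J. M. Ball and R. D. James, Fine phase mixtures as minimizers of energy, \emph{Arch. Rational Mech. Anal.} 100 (1987), 13--52.

\bibitem{BJ}
J. M. Ball and R. D. James, Incompatible sets of gradients and metastability, \emph{Arch. Ration. Mech. Anal.} 218 (2015), 1363--1416.

\bibitem{BK}
J. M. Ball and K. Koumatos, Quasiconvexity at the boundary and the nucleation of austenite, \emph{Arch. Ration. Mech. Anal.} 219 (2016), 89--157.

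\bibitem{B}
M. Bohner, Calculus of variations on time scales, \emph{Dynam. Systems Appl.} 13 (2004), 339--349.

\bibitem{BG}
M. Bohner and G. Sh. Guseinov, Double integral calculus of variations on time scales, \emph{Comput. Math. Appl.} 54 (2007), 45--57.

\bibitem{BKLS}
M. Bohner, K. Kenzhebaev, O. Lavrova and O. Stanzhytskyi, Pontryagin's maximum principle for dynamic systems on time scales, \emph{J. Difference Equ. Appl.} 23 (2017), 1161--1189.

\bibitem{BP}
M. Bohner and A. Peterson, \emph{Dynamic Equations on Time Scales}, Birkh\"auser, Boston, 2001.

\bibitem{BST}
L. Bourdin, O. Stanzhytskyi and E. Tr\'elat, Addendum to Pontryagin's maximum principle for dynamic systems on time scales, \emph{J. Difference Equ. Appl.} 23 (2017), 1760--1763.

\bibitem{BT}
L. Bourdin and E. Tr\'elat, Pontryagin maximum principle for finite dimensional nonlinear optimal control problems on time scales, \emph{SIAM J. Control Optim.} 51 (2013), 3781--3813.

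\bibitem{CV}
A. Cabada and D. R. Vivero, Expression of the Lebesgue $\Delta$-integral on time scales as a usual Lebesgue integral; application to the calculus of $\Delta$-antiderivatives, \emph{Math. Comput. Modelling} 43 (2006), 194--207.

\bibitem{FY}
J. M. Fraser and H. Yu, Arithmetic patches, weak tangents, and dimension, \emph{Bull. Lond. Math. Soc.} 50 (2018), 85--95.

\bibitem{Graves}
L. M. Graves, The Weierstrass condition for multiple integral variation problems, \emph{Duke Math. J.} 5 (1939), 656--660.

\bibitem{HZ}
R. Hilscher and V. Zeidan, Calculus of variations on time scales: weak local piecewise $C^1_{rd}$ solutions with variable endpoints, \emph{J. Math. Anal. Appl.} 289 (2004), 143--166.

\bibitem{Luu}
J. Luukkainen, Assouad dimension: antifractal metrization, porous sets, and homogeneous measures, \emph{J. Korean Math. Soc.} 35 (1998), 23--76.

\bibitem{MT}
A. B. Malinowska and D. F. M. Torres, Strong minimizers of the calculus of variations on time scales and the Weierstrass condition, \emph{Proc. Est. Acad. Sci.} 58 (2009), 205--212; arXiv:0905.1870.

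\bibitem{Stein}
E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, Princeton, 1970.

\end{thebibliography}

\end{document}
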